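\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\A}{\mathbf{A}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Dynamic boundary conditions in nonsmooth domains]
{Impulse approximate controllability for the heat equation with dynamic boundary conditions in arbitrary bounded convex domains and $C^1$ domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

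\begin{abstract}
We prove a logarithmic convexity estimate, with any H\"older exponent in $(0,1)$ and any observation set of positive measure, for the heat equation with the dynamic boundary condition $\partial_tu-\Delta_\Gamma u+\partial_\nu u=0$. It holds in a class of Lipschitz domains that contains all bounded convex domains and all bounded $C^1$ domains of $\R^n$, $n\ge2$. For convex domains, the constants do not depend on the curvature. We deduce null approximate controllability by one impulse, with a cost whose logarithm has the optimal order when the control set is not dense.
\end{abstract}

\maketitle

\section{Introduction}
When a body is coated with a thin conducting layer, heat diffuses both in the body and along its surface. This leads to a heat equation with a dynamic boundary condition. We study its control when the body may have edges and vertices.

Let $\Omega\subset\R^n$, $n\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$ and outer unit normal $\nu$. Let $\omega\subset\Omega$ be measurable and let $0<\tau<T$. We consider the system
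\begin{equation}\label{ctrl}
\begin{cases}
\partial_t\psi-\Delta\psi=0 &\text{in }\Omega\times((0,T)\setminus\{\tau\}),\\
\partial_t\psi_\Gamma-\Delta_\Gamma\psi_\Gamma+\partial_\nu\psi=0,\quad \psi_\Gamma=\psi_{|\Gamma} &\text{on }\Gamma\times((0,T)\setminus\{\tau\}),\\
\Psi(\tau)=\Psi(\tau^-)+(\mathbf 1_\omega h,0),\quad \Psi(0)=\Psi^0.
\end{cases}
\end{equation}
The state $\Psi=(\psi,\psi_\Gamma)$ lies in $\mathbb L^2=L^2(\Omega)\times L^2(\Gamma)$, whose norm is written $\|\cdot\|$. The control is $h\in L^2(\omega)$, and $\Delta_\Gamma$ is the Laplace--Beltrami operator. The equations are understood in the weak sense of Section 2. Our geometric assumption is that
\begin{equation}\label{G}\tag{G}
\nu(x)\cdot(y-x)\le |y-x|\,\varpi(|y-x|)\qquad\text{for a.e. }x\in\Gamma\text{ and all }y\in\Gamma,
\end{equation}
for some nondecreasing function $\varpi$ with $\varpi(0^+)=0$. Every bounded convex domain satisfies \eqref{G} with $\varpi=0$. The condition also holds for $C^1$ domains, for Lipschitz domains with a uniform exterior ball, and for images of convex domains under $C^1$ diffeomorphisms of $\R^n$. It excludes re-entrant corners.

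Observability of the heat equation from an arbitrary open set goes back to \cite{LR,FI}. Estimates at one time were obtained by a Carleman commutator method in \cite{Ph,BP2}, and are applied to impulse control in \cite{PWX,BP}. For Dirichlet conditions, Apraiz, Escauriaza, Wang and Zhang \cite{AEWZ} treated sets of positive measure in locally star-shaped Lipschitz domains, which include convex and $C^1$ domains. Condition \eqref{G} is a uniform version of their lower $C^1$ condition. Their proof uses the sign of the boundary term in the Rellich identity, which is lost when the trace does not vanish.

For dynamic boundary conditions, the Carleman estimates of Maniar, Meyries and Schnaubelt \cite{MMS} and of Buffe \cite{Bu} concern smooth boundaries. Chorfi, El Guermai, Maniar and Zouhair \cite{CEMZ} proved estimate \eqref{obs} below for some $\beta\in(0,1)$, when $\Omega$ is convex of class $C^2$ and $\omega$ is open. They deduced the bound $\mathcal M_1\e^{\mathcal M_2/(T-\tau)}\varepsilon^{-\delta}$ for the cost of reaching the relative accuracy $\varepsilon$ in \eqref{ctrl}. They then treated intervals in \cite{CEMZ1} and general $C^2$ domains in \cite[Theorem 1.3]{CEMZ2}. The latter is the most general earlier result that we know. Their commutator involves the curvature of $\Gamma$ and its derivatives, so it does not reach a polyhedron by approximation. Regularity in polyhedra has been studied, for instance in \cite{NLM}, but we know of no observability estimate for this system even in a tetrahedron.

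Our key result removes the smoothness assumption.

\begin{theorem}\label{thm1}
Let $\Omega$ be a bounded Lipschitz domain satisfying \eqref{G}, and let $\omega\subset\Omega$ have positive measure. There is $C=C(\Omega,\omega)>0$ such that
\begin{equation}\label{obs}
\|U(T)\|\le\Big(C\e^{\frac{C}{(1-\beta)T}}\|u(T)\|_{L^2(\omega)}\Big)^{\beta}\|U(0)\|^{1-\beta}
\end{equation}
for all $T>0$, all $\beta\in(0,1)$ and all solutions $U=(u,u_\Gamma)$, with $U(0)\in\mathbb L^2$, of
\begin{equation}\label{free}
\begin{cases}
\partial_tu-\Delta u=0&\text{in }\Omega\times(0,T),\\
\partial_tu_\Gamma-\Delta_\Gamma u_\Gamma+\partial_\nu u=0,\quad u_\Gamma=u_{|\Gamma}&\text{on }\Gamma\times(0,T).
\end{cases}
\end{equation}
If $\Omega$ is convex, $B_{2r_0}(0)\subset\Omega\subset B_{r_1}(0)$ and $|\omega\cap B_{r_0}(0)|\ge m>0$, then $C$ depends only on $n,r_0,r_1,m$.
\end{theorem}

\begin{remark}
The new content lies in the class of domains and in the uniformity of $C$. A convex $\Omega$ may have arbitrarily sharp edges, or a dense set of vertices. In smooth domains, the passage from \cite{CEMZ2} to measurable sets, to all $\beta$ and to the upper bound below follows from known arguments \cite{AEWZ,Ph,PWX}, which we also use.
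\end{remark}

Let $K(T,\varepsilon)$ be the cost of achieving $\|\Psi(T)\|\le\varepsilon\|\Psi^0\|$; see Definition \ref{def}. It grows more slowly than any power of $1/\varepsilon$.

\begin{theorem}\label{thm2}
Under the assumptions of Theorem \ref{thm1}, system \eqref{ctrl} is null approximate impulse controllable for all $0<\tau<T$. For $\varepsilon\in(0,1)$, set
\[
\mathcal E=\frac1{T-\tau}+\sqrt{\frac{\log(1/\varepsilon)}{T-\tau}} .
\]
Then $K(T,\varepsilon)\le C\e^{C\mathcal E}$, where $C$ has the same dependence as in Theorem \ref{thm1}. If $\omega$ is not dense in $\Omega$, there is $c=c(\Omega,\omega)\in(0,1)$ such that $K(T,\varepsilon)\ge c\,\e^{c\mathcal E}$ whenever $\varepsilon\le c$.
\end{theorem}

We use Carleman estimates only in the interior. They show that a failure of \eqref{obs} forces concentration in a thin boundary layer. After rescaling, we obtain a nonzero function on an unbounded convex set that solves the same Helmholtz equation in the interior and on the boundary, and decays exponentially in an inward direction. A Liouville theorem, proved by induction on the dimension, excludes such functions. The rescaling is in the spirit of limit operators \cite{RRS} and of Federer's dimension reduction \cite{Fe}. The scheme of improving exponential decay until a solution must vanish is familiar from Froese and Herbst \cite{FH}.

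Section 2 contains the functional setting and some local lemmas. Section 3 proves the Liouville theorem and Theorem \ref{thm1}. Theorem \ref{thm2} is proved in Section 4.

\section{Preliminaries}
Let $\mathbb H^1=\{(u,u_\Gamma)\in H^1(\Omega)\times H^1(\Gamma):u_\Gamma=u_{|\Gamma}\}$. This space is densely and compactly embedded in $\mathbb L^2$, and the form
\[
\mathfrak a(U,V)=\int_\Omega\nabla u\cdot\nabla v\dd x+\int_\Gamma\nabla_\Gamma u_\Gamma\cdot\nabla_\Gamma v_\Gamma\dd S
\]
is closed on it. The associated operator $-\A$ is nonnegative and selfadjoint, it has compact resolvent, and its kernel consists of the constants. For smooth $\Gamma$, $\A$ is the operator of \cite{MMS,CEMZ}. The solutions of \eqref{free} and \eqref{ctrl} are given by
\begin{equation}\label{mild}
U(t)=\e^{t\A}U(0),\qquad \Psi(t)=\e^{t\A}\Psi^0+\mathbf 1_{\{t\ge\tau\}}\e^{(t-\tau)\A}(\mathbf 1_\omega h,0).
\end{equation}
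We write $\Pi_\lambda$ for the spectral projection of $-\A$ on $[0,\lambda]$. The $L^2(\omega)$ norm of a pair is that of its first component.

We also need local complex-valued solutions in any dimension $d\ge1$. Let $D\subset\R^d$ be an open set with Lipschitz boundary $\Sigma$. For $E\subset\R^d$, put
\[
\|u\|_E^2=\int_{D\cap E}|u|^2\dd x+\int_{\Sigma\cap E}|u|^2\dd S .
\]
On $\Sigma$, the symbol $\nabla$ denotes the tangential gradient. If $d=1$, then $\dd S$ is the counting measure and this gradient is zero. We abbreviate $B_r=B_r(0)$.

Let $\mu\in\mathbb C$, $\sigma\in[0,1]$, and let $O\subset\R^d$ be open. A \emph{$(\mu,\sigma)$-solution in $O$} is a function $u$ that is of class $\mathbb H^1$ locally in $O$ and satisfies
\begin{gather}
\Delta u=\mu u\quad\text{in }D\cap O,\label{bulk}\\
\int_\Sigma(\nabla u\cdot\nabla v+\mu uv)\dd S+\sigma\int_D(\nabla u\cdot\nabla v+\mu uv)\dd x=0\label{surf}
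\end{gather}
for all $v$ of class $\mathbb H^1$ with compact support in $O$. Thus $\Delta_\Sigma u=\mu u+\sigma\partial_\nu u$ weakly. For $k\ge1$, the function $u(x_0+\cdot/k)$ is a $(\mu/k^2,\sigma/k)$-solution on the dilated set.

When $D=\{x_d>f(x')\}$ with $f$ Lipschitz, we write $s=x_d-f(x')$. We call $f$ \emph{$\gamma$-convex} if, in its domain,
\begin{equation}\label{gconv}
f(y')\ge f(x')+\nabla f(x')\cdot(y'-x')-\gamma|y'-x'|\quad\text{for a.e. $x'$ and all $y'$}.
\end{equation}
This property is invariant under dilations of the graph.

\begin{lemma}\label{cacc}
Let $D=\{x_d>f(x')\}$, let $f$ and $\phi$ be real $M$-Lipschitz functions, and let $|\mu|\le M$. If $u$ is a $(\mu,\sigma)$-solution in the $\delta$-neighbourhood $E_\delta$ of a set $E$, then
\[
\|\e^\phi\nabla u\|_E\le C(d,M,\delta)\|\e^\phi u\|_{E_\delta}.
\]
\end{lemma}

\begin{proof}
By covering, it suffices to treat concentric balls and $\phi=0$. Take $v=\chi^2\bar u$ in \eqref{surf}, where $\chi$ is a cutoff. Since $0\le\sigma\le1$, this bounds the tangential gradient. It therefore bounds, in a smaller ball, the $H^1(D)$ norm of $\tilde u=u(x',f(x'))\chi_0(s)$, where $\chi_0$ is a cutoff with small support and $\chi_0(0)=1$. Now $u-\tilde u$ has zero trace. Testing \eqref{bulk} with $\chi_1^2\,\overline{(u-\tilde u)}$, for a smaller cutoff $\chi_1$, bounds the gradient in $D$.
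\end{proof}

\begin{lemma}\label{comp}
Let $f_j$ be uniformly Lipschitz and $\gamma_j$-convex on balls exhausting $\R^{d-1}$, with $f_j(0)=0$ and $\gamma_j\to0$. Along a subsequence, the following hold.
\begin{itemize}
\item[(i)] $f_j$ converges locally uniformly to a convex function $g$, and $\nabla f_j\to\nabla g$ a.e.
\item[(ii)] Identify the epigraphs with a half-space through the coordinates $(x',s)$. In a fixed open set, let $u_j$ be locally bounded in $\mathbb H^1$ and solve \eqref{bulk}--\eqref{surf} with parameters $(\mu_j,\sigma_j)\to(\mu,0)$, up to source terms that tend to $0$ locally in $\mathbb L^2$. Then $u_j$ converges locally in $\mathbb L^2$ to a $(\mu,0)$-solution for the epigraph of $g$.
\end{itemize}
\end{lemma}

\begin{proof}
The Arzel\`a--Ascoli theorem gives $g$. By \eqref{gconv}, for a.e.\ $x'$, every cluster point of $\nabla f_j(x')$ is the slope of an affine minorant of $g$ touching it at $x'$. Hence $g$ is convex, and the cluster point equals $\nabla g(x')$ wherever $g$ is differentiable.

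In the coordinates $(x',s)$, the space $\mathbb H^1$ does not depend on $j$. The coefficients of the weak equations are continuous functions of $\nabla f_j$, $\mu_j$, $\sigma_j$, so they converge boundedly a.e. We can thus pass to a weak $\mathbb H^1_{\rm loc}$ limit. Rellich's theorem gives the strong convergence.
\end{proof}

The last lemma combines known interior estimates.

\begin{lemma}\label{inter}
Let $G\subset\R^n$ be a bounded domain, $B\Subset G$ a ball, $F\subset(-l,l)\times G$ a compact set, and $m>0$. There are $C>0$ and $\alpha\in(0,1)$ such that
\[
\|W\|_{L^2(F)}\le C\|W(0,\cdot)\|_{L^2(E)}^{\alpha}\|W\|_{L^2((-l,l)\times G)}^{1-\alpha}
\]
whenever $E\subset B$, $|E|\ge m$, and $W(t,x)$ is harmonic in $(-l,l)\times G$ and even in $t$.
\end{lemma}

\begin{proof}
Cover $B$ by finitely many small balls, and keep one, $B'$, that contains a fixed fraction of $E$. On $2B'$ we have $|\partial_x^aW(0,\cdot)|\le C^{|a|+1}|a|!\,\|W\|_{L^2}$ for all multi-indices $a$. Vessella's inequality for analytic functions (\cite{Ve}, \cite[Theorem 4]{AEWZ}) then gives a bound of the required form for $\sup_{B'}|W(0,\cdot)|$, and by interpolation for $\|W(0,\cdot)\|_{H^1(B')}$. Since $\partial_tW(0,\cdot)=0$, the interior H\"older stability of the Cauchy problem \cite{ARRV} gives such a bound on a ball of $\R^{n+1}$. A finite chain of three-ball inequalities carries it to $F$.
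\end{proof}

\section{Logarithmic convexity by reduction of the dimension}

\subsection{The weight functions}
Let $\Phi$ be real and smooth near $x_0\in\R^d$. We call $\Phi$ \emph{subelliptic at $x_0$ for $\mu_0\in\mathbb C$} if it satisfies H\"ormander's condition at $x_0$:
\begin{equation}\label{sub}
\zeta\in\R^d,\quad (i\zeta-\nabla\Phi)^2=\mu_0\quad\Longrightarrow\quad
\nabla^2\Phi(\zeta,\zeta)+\nabla^2\Phi(\nabla\Phi,\nabla\Phi)>0 .
\end{equation}
Here $w^2=\sum w_l^2$ for $w\in\mathbb C^d$. The next estimate is classical, see \cite{LL}. We recall its proof because we need to keep the antisymmetric part.

\begin{lemma}\label{carl}
Assume \eqref{sub}. There are $r,C,k_0>0$ such that
\[
k^3\|Z\|_{L^2}^2+\|\mathcal AZ\|_{L^2}^2\le C\|\e^{k\Phi}(\Delta-k^2\mu)\e^{-k\Phi}Z\|_{L^2}^2
\]
for $k\ge k_0$, $|\mu-\mu_0|\le r$ and $Z\in C_c^\infty(B_r(x_0))$, where $\mathcal A=2k\nabla\Phi\cdot\nabla+k\Delta\Phi+ik^2\im\mu$.
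\end{lemma}

\begin{proof}
The conjugated operator is $\mathcal S-\mathcal A$, with $\mathcal S=\Delta+k^2|\nabla\Phi|^2-k^2\re\mu$. Integration by parts gives $\|(\mathcal S-\mathcal A)Z\|^2=\|\mathcal SZ\|^2+\|\mathcal AZ\|^2+\mathcal Q$, where
\[
\mathcal Q=\int\Big(4k\nabla^2\Phi(\nabla Z,\nabla\bar Z)+4k^3\nabla^2\Phi(\nabla\Phi,\nabla\Phi)|Z|^2-k\Delta^2\Phi\,|Z|^2\Big)\dd x .
\]
By \eqref{sub}, for some large $N$, all $(x,\mu)$ near $(x_0,\mu_0)$ and all $\zeta$,
\[
N|(i\zeta-\nabla\Phi)^2-\mu|^2+4\nabla^2\Phi(\zeta,\zeta)+4\nabla^2\Phi(\nabla\Phi,\nabla\Phi)\ge c(1+|\zeta|^2)^2 .
\]
G\aa rding's inequality with a large parameter yields $Nk^{-1}(\|\mathcal SZ\|^2+\|\mathcal AZ\|^2)+\mathcal Q\ge c'k^3\|Z\|^2$ for large $k$. It remains to take $k\ge2N$.
\end{proof}

We use the weights as test functions for an exponential growth rate, similar to the Phragm\'en--Lindel\"of indicator. Let $k_j\to\infty$, $\mu_j\to\mu_0$ and $\sigma\in\{0,1\}$. Let $u_j$ be a $(k_j^2\mu_j,\sigma)$-solution in $\R^d$, on a set $D_j$ with boundary $\Sigma_j$. The \emph{indicator} of this sequence is the upper semicontinuous function
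\[
I(x)=\lim_{r\to0}\ \limsup_{j\to\infty}\frac1{k_j}\log\|u_j\|_{B_r(x)}\in[-\infty,\infty].
\]
If $F$ is compact, $x\in\inte F$ and $\Phi$ is continuous, a finite covering gives
\begin{equation}\label{ind}
(I+\Phi)(x)\le\limsup_{j\to\infty}\frac1{k_j}\log\|\e^{k_j\Phi}u_j\|_F\le\max_F\,(I+\Phi).
\end{equation}

\begin{lemma}\label{nomax1}
If $\Phi$ is subelliptic at $x_0$ for $\mu_0$, and a fixed ball around $x_0$ lies in $D_j$ for large $j$, then $I+\Phi$ does not have a finite local maximum at $x_0$.
\end{lemma}

\begin{proof}
Subtracting $|x-x_0|^4$ from $\Phi$ preserves \eqref{sub} and makes such a maximum strict. Apply Lemma \ref{carl} to a cutoff of $\e^{k_j\Phi}u_j$, and use the interior Caccioppoli inequality at scale $1/k_j$. For small $r$ and large $j$, we get
\[
\|\e^{k_j\Phi}u_j\|_{B_{r/2}(x_0)}\le C_r\|\e^{k_j\Phi}u_j\|_{\{r/4\le|x-x_0|\le r\}} .
\]
By \eqref{ind}, this contradicts the strict maximum.
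\end{proof}

\subsection{An estimate at the boundary}
Let $D$ be the open epigraph of a convex Lipschitz function $g$ on $\R^{d-1}$. Its recession cone is
\[
\mathcal C=\{b:\overline D+b\subset\overline D\}=\{b: b\cdot(-\nabla g,1)\ge0\text{ a.e.}\}.
\]
A vector $b$ lies in $\inte\mathcal C$ exactly when $b\cdot(-\nabla g,1)$ has a positive lower bound. Equivalently, $b\cdot\nu\le-c<0$ for the outer unit normals $\nu$ of all supporting hyperplanes. We shall prove the following Liouville property.

\begin{itemize}
\item[$(\mathrm L_d)$] \emph{Let $D\subset\R^d$ be such an epigraph, $b\in\inte\mathcal C$ and $\mu\in\mathbb C$. If $u$ is a $(\mu,0)$-solution in $\R^d$ and $\|\e^{b\cdot x}u\|_{B_R}$ grows at most polynomially in $R$, then $u=0$.}
\end{itemize}

We first show that $(\mathrm L_{d-1})$ gives an exponential gain in dimension $d$, provided that the boundary is almost convex and almost invariant in one direction.

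\begin{proposition}\label{gain}
Let $d\ge2$, $M\ge1$, and assume $(\mathrm L_{d-1})$. There is $\gamma=\gamma(d,M)\in(0,1)$ with the following property. Let $R\ge1/\gamma$, let $f$ be Lipschitz and $\gamma$-convex on $\{|x'|<R\}$ with $f(0)=0$, and let $b\in\R^d$. Suppose that, a.e.,
\begin{equation}\label{hyp}
|\nabla f|,\,|b|,\,|\mu|\le M,\qquad b\cdot(-\nabla f,1)\ge\frac1M,\qquad|\partial_1f|\le\gamma,\qquad\sigma\le\gamma .
\end{equation}
Then every $(\mu,\sigma)$-solution in $B_R$ on $\{x_d>f(x')\}$ satisfies
\[
\|\e^{b\cdot x}u\|_{B_{\gamma R}}\le\e^{-\gamma R}\|\e^{b\cdot x}u\|_{B_R}.
\]
\end{proposition}

\begin{proof}
Suppose that this fails for every $\gamma=1/j$, with data $R_j,f_j,b_j,\mu_j,\sigma_j,u_j$. We normalize so that
\begin{equation}\label{fail}
\|\e^{b_j\cdot x}u_j\|_{B_{R_j}}=1,\qquad\|\e^{b_j\cdot x}u_j\|_{B_{R_j/j}}>\e^{-R_j/j}.
\end{equation}
Letting $x'\to0$ along a suitable sequence in \eqref{gconv} and \eqref{hyp}, we find $q_j$ with
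\[
|q_j|\le M,\qquad b_j\cdot(-q_j,1)\ge1/M,\qquad f_j(y')\ge q_j\cdot y'-|y'|/j .
\]
We may assume that $(b_j,\mu_j,q_j)\to(b,\mu,q)$.

\smallskip
\noindent\textbf{Step 1. Choice of the weight.} Put $\ell(x)=x_d-q\cdot x'$, $\eta=1/(4M(1+M^2))$ and
\[
\Phi(x)=b\cdot x-\eta\,\ell(x)+\Lambda\,\ell(x)^2-|x|^2 .
\]
Then $\nabla\Phi(0)=b-\eta\nabla\ell$ is independent of $\Lambda$, and $\nabla\Phi(0)\cdot\nabla\ell\ge3/(4M)$. The vectors $\zeta$ in \eqref{sub} satisfy $|\zeta|^2\le|\nabla\Phi(0)|^2+M$. Hence we can fix $\Lambda$ so large that $\Phi$ is subelliptic at $0$ for $\mu$. Next fix $r\le1/2$ so small that Lemma \ref{carl} applies in $B_r$, that $\Lambda|\ell|\le\eta$ in $B_r$, and that for large $j$
\begin{equation}\label{inward}
\nabla\Phi(x)\cdot(-\nabla f_j(y'),1)\ge\frac1{2M}\qquad\text{for all $x\in B_r$ and a.e. $y'$}.
\end{equation}
Set $\rho=rR_j$, $\phi=R_j\Phi(\cdot/R_j)$ and $V=\e^\phi u_j$. On $\{s\ge0\}\cap B_\rho$ we have $\ell\ge-o(R_j)$, and so $\phi\le b_j\cdot x-|x|^2/R_j+o(R_j)$. On $B_{R_j/j}$ we have $\phi-b_j\cdot x=o(R_j)$. Thus \eqref{fail} gives
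\begin{equation}\label{conc}
\|V\|_{B_{\rho/4}}\ge\e^{-o(R_j)},\qquad\|V\|_{B_\rho\setminus B_{\rho/4}}\le\e^{-r^2R_j/16+o(R_j)} .
\end{equation}

\smallskip
\noindent\textbf{Step 2. Concentration in a boundary layer.} Let $Z\in C_c^\infty(B_\rho\cap\{s>0\})$. Lemma \ref{carl} with $k=R_j$ gives, after a dilation,
\[
\|\mathcal AZ\|_{L^2}\le C\|\e^\phi(\Delta-\mu_j)\e^{-\phi}Z\|_{L^2},\qquad\mathcal A=2\nabla\phi\cdot\nabla+\Delta\phi+i\im\mu_j .
\]
We have $\re(\bar Z\mathcal AZ)=\operatorname{div}(|Z|^2\nabla\phi)$, and \eqref{inward} implies $\nabla\phi\cdot\nabla s\ge1/(2M)$. Therefore
\[
\frac1{2M}\int\frac{|Z|^2}{(1+s)^2}\dd x\le\int\frac{\re(\bar Z\mathcal AZ)}{1+s}\dd x ,
\]
so that $\|Z/(1+s)\|_{L^2}\le2M\|\mathcal AZ\|_{L^2}$.

Take $Z=\chi_1\chi_2V$. Here $\chi_1\in C_c^\infty(B_{3\rho/4})$ equals $1$ on $B_{\rho/2}$, and $\chi_2$ is a mollification of $\mathbf 1_{\{s>3/2\}}$ that equals $0$ for $s\le1$ and $1$ for $s\ge2$. Their first two derivatives are bounded uniformly in $j$. We estimate $\e^\phi[\Delta,\chi_1\chi_2]u_j$ by Lemma \ref{cacc}, and add the region where $\chi_1\chi_2\ne1$, including the boundary. This gives
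\[
\|V/(1+s)\|_{B_\rho}\le C\|V\|_{B_{\rho/4}\cap\{s<3\}}+C\|V\|_{B_\rho\setminus B_{\rho/4}} .
\]
Since $1+s\le CR_j$ in $B_\rho$, the last term can be absorbed by \eqref{conc}. For large $j$,
\begin{equation}\label{layer}
0<\|V/(1+s)\|_{B_\rho}\le C\|V\|_{B_{\rho/4}\cap\{s<3\}} .
\end{equation}

\smallskip
\noindent\textbf{Step 3. Localization and passage to the limit.} Write $x'=(y,z)\in\R\times\R^{d-2}$, and fix $L\ge1$. For $a=(y_0,z_0)$, put
\[
Q_a=\{|y-y_0|<L,\ |z-z_0|<1,\ 0\le s<3\},\qquad
w_a=\frac{\mathbf 1_{\{|y-y_0|<3L\}}}{(1+|z-z_0|+s)^{d/2}} .
\]
For $s\ge0$, we have $\int\mathbf 1_{Q_a}\dd a=c_dL\mathbf 1_{\{s<3\}}$ and $\int w_a^2\dd a=c_d'L(1+s)^{-2}$. By \eqref{layer} and Fubini's theorem, there is $a=a_j$ such that
\[
0<\|w_aV\|_{B_\rho}\le C_1\|V\|_{Q_a\cap B_{\rho/4}},
\]
where $C_1$ is independent of $j$ and $L$. The point $P_j=(a_j,f_j(a_j))$ stays at a bounded distance from $B_{\rho/4}$. Hence $B_{\rho/2}(P_j)\subset B_\rho$ for large $j$.

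Since $|\nabla^2\phi|\le C/R_j$, a subsequence of $\phi(P_j+x)-\phi(P_j)$ converges locally uniformly to a linear function $p\cdot x$, with $|p|\le\sup_{B_r}|\nabla\Phi|$. Apply Lemmas \ref{cacc} and \ref{comp} to
\[
\e^{\phi(P_j)}u_j(P_j+\cdot)/\|V\|_{Q_{a_j}} .
\]
We obtain a convex $M$-Lipschitz function $g$ with $g(0)=0$, and a $(\mu,0)$-solution $u$ in $\{|y|<3L\}$ on its epigraph. They satisfy
\begin{equation}\label{lim}
\partial_yg=0,\quad p\cdot(-\nabla g,1)\ge\frac1{2M},\quad
\|\e^{p\cdot x}u\|_{Q_0}=1,\quad\|w_0\e^{p\cdot x}u\|_{\{|y|<3L\}}\le C_1 .
\end{equation}
Lemma \ref{cacc} also gives $\|w_0\e^{p\cdot x}\nabla u\|_{\{|y|<2L\}}\le C$, with $C$ independent of $L$.

\smallskip
\noindent\textbf{Step 4. Separation of the invariant variable.} The epigraph of $g$ is a product $\R\times\hat D$, with $\hat D\subset\R^{d-1}$. Write $x=(y,\hat x)$ and $p=(p_1,\hat p)$. Let $\chi_L(y)=\chi(y/L)$, where $\chi\in C_c^\infty(-2,2)$ equals $1$ on $[-1,1]$. For $\xi\in\R$, define on $\hat D$ and on $\partial\hat D$
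\[
v_\xi=\int\e^{(p_1-i\xi)y}\chi_Lu\dd y,\qquad
F_\xi=\int\e^{(p_1-i\xi)y}\big(2\chi_L'\partial_yu+\chi_L''u\big)\dd y .
\]
The boundary $\R\times\partial\hat D$ carries the product metric. Hence, with $\mu_\xi=\mu-(p_1-i\xi)^2$, we have weakly
\[
\Delta v_\xi=\mu_\xi v_\xi+F_\xi\ \text{ in }\hat D,\qquad
\Delta_{\partial\hat D}v_\xi=\mu_\xi v_\xi+F_\xi\ \text{ on }\partial\hat D .
\]
Let $\varrho=\e^{\hat p\cdot\hat x}(1+|z|+s)^{-d/2}$ and $\hat Q=\{|z|<1,\ 0\le s<3\}$, and set
\[
J(\xi)=(1+\xi^2)\|\varrho v_\xi\|^2_{\R^{d-1}}+\|\varrho\nabla v_\xi\|^2_{\R^{d-1}}+L^2\|\varrho F_\xi\|^2_{\R^{d-1}} .
\]
Step 3 and Plancherel's theorem give $\int J\dd\xi\le C$ and $\int\|v_\xi\|_{\hat Q}^2\dd\xi\ge c>0$, uniformly in $L$. So there is $\xi=\xi_L$ with
\[
0<J(\xi)\le C_2\|v_\xi\|_{\hat Q}^2,
\]
where $C_2$ is independent of $L$. As $\varrho$ is bounded below on $\hat Q$, the numbers $\xi_L$ are bounded.

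Divide $v_\xi$ by $\|v_\xi\|_{\hat Q}$ and let $L\to\infty$. The source terms are locally $O(1/L)$. Along a subsequence, $\xi_L$, $p$ and $g$ converge, and Lemma \ref{comp} applies in dimension $d-1$. The limit $v$ is a $(\mu',0)$-solution in $\R^{d-1}$ on a convex Lipschitz epigraph, for some $\mu'\in\mathbb C$. It satisfies $\|v\|_{\hat Q}=1$ and $\|\varrho v\|_{\R^{d-1}}<\infty$. By \eqref{lim}, the limit of $\hat p$ is interior to the recession cone. This contradicts $(\mathrm L_{d-1})$.
\end{proof}

We deduce a boundary counterpart of Lemma \ref{nomax1}.

\begin{lemma}\label{nomax2}
Assume $(\mathrm L_{d-1})$, and let $I$ be an indicator in $\R^d$. Let $\dist(x_0,\Sigma_j)\to0$, let $\Phi$ be smooth near $x_0$, and put $b=\nabla\Phi(x_0)$. Suppose that there are $c>0$ and a unit vector $e$ such that, for small $r$ and large $j$,
\begin{equation}\label{normals}
b\cdot\nu\le-c,\qquad|e\cdot\nu|\le r/c\qquad\text{on }\Sigma_j\cap B_{2r}(x_0).
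\end{equation}
Suppose that we are in one of the following cases:
\begin{itemize}
\item[(a)] $D_j=\R\times\Omega$ with $\Omega$ satisfying \eqref{G}, $e$ spans the first factor, and \eqref{normals} holds a.e.;
\item[(b)] the sets $D_j$ are convex, and \eqref{normals} holds for the outer unit normals of all supporting hyperplanes at these points.
\end{itemize}
Then $I+\Phi$ does not have a finite local maximum at $x_0$.
\end{lemma}

\begin{proof}
Choose $x_j\in\Sigma_j$ with $x_j\to x_0$. We claim that there is $M$ such that, for small $r$ and large $j$, the set $D_j$ coincides in $B_r(x_j)$ with the epigraph of a $\gamma$-convex function satisfying the geometric conditions in \eqref{hyp}. Here $\gamma=\gamma(d,M)$, and the coordinates are orthonormal, with origin $x_j$ and first axis $e$.

In case (a), use a Lipschitz chart of $\Omega$. Then $\partial_1f=0$, and \eqref{G} gives \eqref{gconv} with constant $C\varpi(Cr)$.

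In case (b), put $b'=b-(b\cdot e)e$. For small $r$, the normals in \eqref{normals} satisfy $b'\cdot\nu\le-c/2$. Take the last axis along $b'$. The supporting half-spaces at points of $\Sigma_j\cap B_r(x_j)$ are then epigraphs of affine functions whose slopes $q$ satisfy
\[
|q|\le2|b|/c,\qquad|q_1|\le2|b|r/c^2,\qquad b\cdot(-q,1)\ge c .
\]
Their supremum $f$ is convex, and $\nabla f$ obeys the same closed convex constraints. Its epigraph agrees with $D_j$ in $B_r(x_j)$. Indeed, a segment in this ball from a point of $D_j$ to a point outside $\overline{D_j}$ crosses $\Sigma_j$, and a supporting half-space at the crossing excludes the endpoint. The claim follows.

Dilate by $k_j$ around $x_j$ and apply Proposition \ref{gain} with $R=k_jr$. The coupling parameter becomes $\sigma/k_j\to0$. For large $j$, we get
\[
\|\e^{k_jb\cdot(x-x_0)}u_j\|_{B_{\gamma r}(x_j)}\le k_j^{1/2}\e^{-\gamma rk_j}\|\e^{k_jb\cdot(x-x_0)}u_j\|_{B_r(x_j)} .
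\]
The factor $k_j^{1/2}$ comes from the different scalings of $\dd x$ and $\dd S$. If $I+\Phi$ had a finite local maximum at $x_0$, then \eqref{ind} would give
\[
I(x_0)\le-\gamma r+\max_{|x-x_0|\le2r}\big(I(x)+b\cdot(x-x_0)\big)\le I(x_0)-\gamma r+O(r^2).
\]
This is false for small $r$.
\end{proof}

\subsection{The Liouville theorem}

\begin{proposition}\label{liou}
Property $(\mathrm L_d)$ holds for every $d\ge1$.
\end{proposition}

\begin{proof}
After a translation, $0\in\Sigma$. If $d=1$, then $u\in L^2(0,\infty)$, $u''=\mu u$ and $\mu u(0)=0$. So $u$ is affine or is a multiple of $\sinh(\sqrt\mu\,x)$, and in both cases $u=0$. Now let $d\ge2$, assume $(\mathrm L_{d-1})$, and let $D,b,\mu,u$ be as in $(\mathrm L_d)$.

\smallskip
\noindent\textbf{Step 1. Cones containing a line.} Suppose that $\pm e\in\mathcal C$ for a unit vector $e$. Then $b-(b\cdot e)e\in\inte\mathcal C$. With the first axis along $e$ and the last axis along this vector, $D$ is the epigraph of a convex Lipschitz function independent of $x_1$. Proposition \ref{gain} applies for all large $R$. Letting $R\to\infty$ gives $u=0$.

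From now on, $\mathcal C\cap(-\mathcal C)=\{0\}$. Hence there is $l\in\R^d$ with $l\cdot x\ge|x|$ on $\mathcal C$.

\smallskip
\noindent\textbf{Step 2. A family of weights.} For $p\in\inte\mathcal C$ and $a>0$, put
\[
\Phi_{p,a}(x)=p\cdot x+a|x| .
\]
Let $R_j\to\infty$, and let $I$ be the indicator of any sequence of $(k_j^2\mu_j,0)$-solutions on $D_j=D/R_j$, with $\mu_j\to\mu_0$. We take square roots with nonnegative real part. We claim that
\begin{equation}\label{claim}
|p|+a\ne\re\sqrt{\mu_0}\quad\Longrightarrow\quad
I+\Phi_{p,a}\text{ has no finite local maximum in }\R^d\setminus\{0\}.
\end{equation}
The sets $\overline D/R$ decrease to $\mathcal C$ as $R\to\infty$. So $I=-\infty$ outside $\mathcal C$, and we need only consider $x_0\in\mathcal C\setminus\{0\}$. Put $e=x_0/|x_0|$. Then $\nabla\Phi_{p,a}(x_0)=p+ae\in\inte\mathcal C$.

Suppose that $x_0\in\inte\mathcal C$. The Hessian of $\Phi_{p,a}$ at $x_0$ is nonnegative, with kernel $\R e$. Thus \eqref{sub} can fail only if $\zeta$ and $p$ are both parallel to $e$. Since $-e\notin\mathcal C$, we would have $p=|p|e$ and $(|p|+a-i\zeta\cdot e)^2=\mu_0$, which is excluded. As $\inte\mathcal C\subset D_j$, Lemma \ref{nomax1} applies.

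Suppose that $x_0\in\partial\mathcal C$. Then $\dist(x_0,\Sigma_j)\to0$. Let $\nu$ be an outer unit normal at $x\in\Sigma_j$. We have $\nu\cdot x\ge0$ because $0\in\overline{D_j}$, and $\nu\cdot x_0\le0$ because $x_0\in\mathcal C$. Hence
\[
-|x-x_0|\le\nu\cdot x_0\le0 .
\]
This gives the second condition in \eqref{normals}, and $p+ae\in\inte\mathcal C$ gives the first. Lemma \ref{nomax2}(b) applies, and \eqref{claim} is proved.

\smallskip
\noindent\textbf{Step 3. Improvement of the decay.} Let $I$ be the indicator of $u_j=u(j\,\cdot)$, with $k_j=R_j=j$ and $\mu_j=\mu$. The growth assumption gives $I(x)\le-b\cdot x$. Up to powers of $j$, the norm $\|u_j\|_{B_r(x)}$ equals $\|u\|_{B_{jr}(jx)}$. Comparing the indices $j$ and $\lfloor tj\rfloor$ gives $I(tx)=tI(x)$ for $t>0$.

Suppose in this step that $I$ is not identically $-\infty$ on the unit sphere. Then
\[
m(p,a)=\max_{|x|=1}\,(I+\Phi_{p,a})(x)
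\]
is finite and continuous. If $m(p,a)=0$, homogeneity shows that $I+\Phi_{p,a}$ has a finite local maximum on the unit sphere. Put $\kappa=\re\sqrt\mu$. By \eqref{claim}, $m$ does not vanish on the sets
\[
\mathcal P_\pm=\{(p,a)\in\inte\mathcal C\times(0,\infty):\pm(|p|+a-\kappa)>0\}.
\]
The set $\mathcal P_-$ is convex or empty. The set $\mathcal P_+$ is connected, since increasing $a$ leads into its convex subset $\{a>\kappa\}$.

For small $a>0$, the vector $p=b-2al$ lies in $\inte\mathcal C$, and $m(p,a)\le-a$. After decreasing $a$ slightly with $p$ fixed, we may assume $|p|+a\ne\kappa$. Thus $m<0$ on all of $\mathcal P_+$, or on all of a nonempty $\mathcal P_-$. The first case is impossible, since $m(p,a)\to\infty$ as $a\to\infty$.

Hence $\kappa>0$, that is, $\mu\notin(-\infty,0]$. Taking $a=\kappa/2$ and $|p|<\kappa/4$, we obtain $I(x)\le-\kappa|x|/4$. By \eqref{ind} on an annulus and Lemma \ref{cacc}, both $\|u\|_{\R^d}$ and $\|\nabla u\|_{\R^d}$ are finite. Testing \eqref{surf} with cutoffs of $\bar u$ gives
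\[
\int_\Sigma|\nabla u|^2\dd S+\mu\int_\Sigma|u|^2\dd S=0,
\]
so $u=0$ on $\Sigma$. Then $u\in H^1_0(D)$, and the same argument with \eqref{bulk} gives $u=0$.

\smallskip
\noindent\textbf{Step 4. Superexponential decay.} It remains to consider the case $I=-\infty$ on $\R^d\setminus\{0\}$. Fix $p\in\inte\mathcal C$ with $|p|\le1/2$, and put $\Phi=\Phi_{p,1}$, so that $|x|/2\le\Phi\le3|x|/2$. Let $A_i=\{2^i\le|x|\le2^{i+1}\}$ for $i\ge0$. By \eqref{ind}, for each $j$ we have $\|\e^{j\Phi}u\|_{A_i}\to0$ as $i\to\infty$. So
\[
N_j=\max_{i\ge0}\|\e^{j\Phi}u\|_{A_i}
\]
is attained at some index $i_j$.

Suppose that $u\ne0$. Since $u$ is analytic in the unbounded connected set $D$, it does not vanish identically outside any ball. Thus $j^{-1}\log N_j\to\infty$, which forces $i_j\to\infty$. Put
\[
R_j=2^{i_j},\qquad k_j=jR_j,\qquad\mu_j=\mu/j^2,\qquad\tilde u_j=u(R_j\,\cdot)/N_j .
\]
Then $\tilde u_j$ is a $(k_j^2\mu_j,0)$-solution on $D/R_j$, and $\mu_j\to0$. Let $\tilde I$ be its indicator. We have $k_j\Phi(x)=j\Phi(R_jx)$ and $\log R_j=o(k_j)$. By \eqref{ind} and the definition of $N_j$,
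\[
\tilde I+\Phi\le0\ \text{ on }\R^d\setminus\{0\},\qquad\max_{A_0}\,(\tilde I+\Phi)=0 .
\]
This contradicts \eqref{claim} with $\mu_0=0$, and completes the induction.
\end{proof}

\subsection{Proof of the logarithmic convexity estimate}
Lemma \ref{nomax2} is now available in every dimension $d\ge2$. We apply it to harmonic extensions of sums of eigenfunctions, as introduced in \cite{LR,JL}. The choice of a local star centre follows \cite[Theorem 8]{AEWZ}.

\begin{proposition}\label{spec}
Under the assumptions of Theorem \ref{thm1}, there is $C_0>0$, with the dependence stated there, such that
\begin{equation}\label{si}
\|\Pi_\lambda U\|\le\e^{C_0(1+\sqrt\lambda)}\|\Pi_\lambda U\|_{L^2(\omega)}\qquad\text{for all }\lambda\ge0,\ U\in\mathbb L^2 .
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1. Harmonic extension.} If \eqref{si} fails for every $C_0$, there are $\lambda_j\ge0$ and $U_j=\Pi_{\lambda_j}U_j$ with
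\[
\|U_j\|=1,\qquad\|U_j\|_{L^2(\omega)}\le\e^{-k_j},\qquad k_j=j(1+\sqrt{\lambda_j}).
\]
The function $W_j(t)=\cosh(t\sqrt{-\A})U_j$ satisfies $\partial_t^2W_j+\A W_j=0$. It is therefore a $(0,1)$-solution on $\R\times\Omega\subset\R^{n+1}$. Moreover,
\[
1\le\|W_j(t)\|\le\e^{|t|\sqrt{\lambda_j}} .
\]
So the indicator $I$ of $(W_j)$ satisfies $I\le0$. By \eqref{ind}, it vanishes at some point $P=(t_*,p)\in\R\times\overline\Omega$. Lemma \ref{inter} gives $I<0$ on $\R\times\Omega$. Hence $p\in\Gamma$.

\smallskip
\noindent\textbf{Step 2. A radial weight.} A Lipschitz chart at $p$ provides a unit vector $e_n$ with $\nu\cdot e_n\le-c<0$ near $p$. For small $\rho>0$, the point $x_*=p+\rho e_n$ lies in $\Omega$, and \eqref{G} gives
\begin{equation}\label{star}
\nu(x)\cdot(x_*-x)\le3\rho\,\varpi(3\rho)-c\rho\le-c\rho/2\quad\text{for a.e. }x\in\Gamma\cap B_{2\rho}(x_*).
\end{equation}
Choose $\rho_0>0$ with $\overline{B_{\rho_0}(x_*)}\subset\Omega$. Put $X_*=(t_*,x_*)$ and
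\[
\Phi(X)=\frac{\delta}{|X-X_*|},\qquad S=\{\rho_0\le|X-X_*|\le2\rho\}.
\]
By upper semicontinuity, we can fix $\delta>0$ so small that $I+\Phi<0$ on the inner sphere. On the outer sphere, $I+\Phi\le\delta/(2\rho)$, whereas $(I+\Phi)(P)=\delta/\rho$. So $I+\Phi$ attains a finite maximum over $S$ at an interior point $X_1$ of $S$, and $X_1\in\R\times\overline\Omega$.

The weight $\Phi$ is subelliptic for $\mu_0=0$. Indeed, if $\zeta\perp\nabla\Phi$ and $|\zeta|=|\nabla\Phi|$, the sum in \eqref{sub} equals $\delta|X-X_*|^{-3}|\nabla\Phi|^2$. Hence Lemma \ref{nomax1} excludes $X_1\in\R\times\Omega$. Since $\nabla\Phi(X_1)$ is a positive multiple of $X_*-X_1$, inequality \eqref{star} and Lemma \ref{nomax2}(a) exclude $X_1\in\R\times\Gamma$. This proves \eqref{si}.

\smallskip
\noindent\textbf{Step 3. Uniformity for convex domains.} Fix $n,r_0,r_1,m$. If no uniform $C_0$ exists, Step 1 can be carried out with sets $\Omega_j,\omega_j$ depending on $j$. By Blaschke's selection theorem, we may assume that $\overline{\Omega_j}$ converges in Hausdorff distance to a convex body $\overline{\Omega_\infty}$. As before, $I\le0$ and $I(t_*,p)=0$ at some point. Also $I=-\infty$ outside $\R\times\overline{\Omega_\infty}$, and Lemma \ref{inter} with $G=B_{2r_0}$ gives $I<0$ on $\R\times B_{2r_0}$.

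Repeat Step 2 with $x_*=0$ and the shell of radii $r_0$ and $2r_1$. Compact subsets of $\Omega_\infty$ lie in $\Omega_j$ for large $j$, so Lemma \ref{nomax1} again excludes an interior maximum. Every outer unit normal at $x\in\partial\Omega_j$ satisfies $\nu\cdot x\ge2r_0$. This replaces \eqref{star}, and Lemma \ref{nomax2}(b), with $e$ along the $t$-axis, excludes a maximum on $\R\times\partial\Omega_\infty$.
\end{proof}

The remaining deductions are standard; see \cite{AEWZ,Ph,PWX}.

\begin{lemma}\label{eps}
There is $C$, depending only on $C_0$, such that every solution of \eqref{free} satisfies, for all $T>0$ and $\varepsilon\in(0,1)$,
\[
\|U(T)\|\le\exp\Big(C\Big(1+\frac1T+\sqrt{\frac{\log(1/\varepsilon)}T}\,\Big)\Big)\|u(T)\|_{L^2(\omega)}+\varepsilon\|U(0)\| .
\]
\end{lemma}

\begin{proof}
We have $\|(1-\Pi_\lambda)U(T)\|\le\e^{-\lambda T}\|U(0)\|$. Hence \eqref{si} gives
\[
\|U(T)\|\le\e^{C_0(1+\sqrt\lambda)}\big(\|u(T)\|_{L^2(\omega)}+2\e^{-\lambda T}\|U(0)\|\big).
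\]
Take $\lambda=C_0^2/T^2+2(C_0+\log(2/\varepsilon))/T$. Since $C_0\sqrt\lambda\le\lambda T/2+C_0^2/(2T)$, the coefficient of $\|U(0)\|$ is at most $\varepsilon$. The other coefficient has the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
We may assume $U(T)\ne0$. Put $X=\|U(0)\|/\|U(T)\|\ge1$. Lemma \ref{eps} with $\varepsilon=1/(2X)$ gives, with a new constant,
\[
\|U(T)\|\le\e^{C(1+1/T)}\e^{C\sqrt{(\log X)/T}}\|u(T)\|_{L^2(\omega)} .
\]
By Young's inequality,
\[
C\sqrt{\frac{\log X}T}\le\frac{1-\beta}\beta\log X+\frac{C^2}{4(1-\beta)T} .
\]
Inserting this bound and raising to the power $\beta$ gives \eqref{obs}.
\end{proof}

\section{Null approximate impulse controllability}

\begin{definition}[see \cite{CEMZ}]\label{def}
System \eqref{ctrl} is \emph{null approximate impulse controllable} at time $T$ if the set
\[
\mathcal R_{T,\Psi^0,\varepsilon}=\{h\in L^2(\omega):\|\Psi(T)\|\le\varepsilon\|\Psi^0\|\}
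\]
is nonempty for all $\varepsilon>0$ and $\Psi^0\in\mathbb L^2$. The \emph{cost}, which also depends on $\tau$, is
\[
K(T,\varepsilon)=\sup_{\|\Psi^0\|=1}\ \inf_{h\in\mathcal R_{T,\Psi^0,\varepsilon}}\|h\|_{L^2(\omega)} .
\]
\end{definition}

We use the usual duality between control and observation, as in \cite{BP}. The lower bound adapts the argument by which heat kernel bounds show the optimality of spectral inequalities \cite{JL,LL}.

\begin{proof}[Proof of Theorem \ref{thm2}]
Put $\theta=T-\tau$. For $\kappa\ge0$, the set
\[
\{\e^{\theta\A}(\mathbf 1_\omega h,0)+Z:\ \|h\|_{L^2(\omega)}\le\kappa,\ \|Z\|\le\varepsilon\}
\]
is convex, symmetric and weakly compact in $\mathbb L^2$. By \eqref{mild}, we have $K(T,\varepsilon)\le\kappa$ exactly when it contains $\e^{T\A}\Psi^0$ for all unit vectors $\Psi^0$. By the Hahn--Banach theorem, this is equivalent to
\begin{equation}\label{dual}
\|\e^{T\A}\vartheta\|\le\kappa\|\e^{\theta\A}\vartheta\|_{L^2(\omega)}+\varepsilon\|\vartheta\|\qquad\text{for all }\vartheta\in\mathbb L^2 .
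\end{equation}
Since $\|\e^{T\A}\vartheta\|\le\|\e^{\theta\A}\vartheta\|$, Lemma \ref{eps} at time $\theta$ gives the controllability and the upper bound.

Now suppose that $\omega$ is not dense. Choose a ball $B\subset\Omega$ with $\delta=\dist(B,\omega)>0$. Put $G=(|B|^{-1/2}\mathbf 1_B,0)$, so that $\|G\|=1$ and $c_0=\|\Pi_0G\|\in(0,1)$. Let $U(t)=\e^{t\A}G$ and $\phi=\alpha\dist(\cdot,B)$. Then
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|\e^\phi U\|^2=-\mathfrak a(U,\e^{2\phi}U)\le\alpha^2\|\e^\phi U\|^2 .
\]
Integrating and then choosing $\alpha=\delta/(2t)$ gives the Davies--Gaffney bound
\begin{equation}\label{dg}
\|\e^{t\A}G\|_{L^2(\omega)}\le\e^{-\delta^2/(4t)} .
\end{equation}
Let $\varepsilon\le c_0^2/4$, and use \eqref{dual} with $\kappa=K(T,\varepsilon)$. The choice $\vartheta=G$ yields
\begin{equation}\label{low1}
K(T,\varepsilon)\ge\frac{c_0}2\,\e^{\delta^2/(4\theta)} .
\end{equation}
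Next take $\lambda=\log(1/\varepsilon)/(2\theta)$, $t=\lambda^{-1/2}$ and the finite sum $\vartheta=\e^{(t-\theta)\A}\Pi_\lambda G$. Then $\|\e^{T\A}\vartheta\|\ge c_0$ and $\varepsilon\|\vartheta\|\le\varepsilon\e^{\theta\lambda}=\sqrt\varepsilon\le c_0/2$. By \eqref{dg},
\[
\|\e^{\theta\A}\vartheta\|_{L^2(\omega)}\le\|\e^{t\A}G\|_{L^2(\omega)}+\|(1-\Pi_\lambda)\e^{t\A}G\|\le2\e^{-c_1\sqrt\lambda},
\]
where $c_1=\min(1,\delta^2/4)$. Hence
\begin{equation}\label{low2}
K(T,\varepsilon)\ge\frac{c_0}4\exp\Big(c_1\sqrt{\frac{\log(1/\varepsilon)}{2\theta}}\,\Big).
\end{equation}
The geometric mean of \eqref{low1} and \eqref{low2} gives the lower bound.
\end{proof}

\section{Conclusions and Remarks}
The results of \cite{CEMZ} hold in every bounded Lipschitz domain satisfying \eqref{G}, and in particular in every bounded convex domain, for any control set of positive measure. By the abstract Lebeau--Robbiano method \cite{Mi}, inequality \eqref{si} also gives null controllability of \eqref{free} in these domains, in any time, by a distributed control supported in $\omega$.

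Our constants come from compactness arguments and are not explicit. The proof uses the convexity of the rescaled limits, so it does not cover re-entrant corners. It also uses that the bulk and surface diffusivities are equal, as they are in \cite{CEMZ,CEMZ2}, since this gives the same parameter $\mu$ in both limit equations. It would be interesting to remove either restriction.

\end{document}
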